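# When first order error bounds are error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding error analyses often keep the terms of first order in the unit roundoff $u$ and discard the rest. We consider arbitrary programs built from $+,-,\times,/$ and $\sqrt{\ }$, rounded to nearest without underflow or overflow. We prove that the first order running error bound is rigorous as it stands, provided that at the nonlinear operations it certifies a relative error below a constant times $u^{3/4}$. When divisors and radicands are free of cancellation, the factor $\gamma_k$ in the a priori bound can be replaced by $ku$ for $k$ up to a constant times $u^{-1/4}$. The bound $nu/(1+nu)$, known for sums, holds for every formula in $+,-,\times$ with $n$ roundings, for $n$ up to a constant times $u^{-1/3}$. The constants are explicit and depend only on the base, and in base two the three exponents are optimal.

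## 1 Introduction

Since the work of Wilkinson [14], rounding errors have been analyzed by writing
$$\mathrm{fl}(x\ \mathrm{op}\ y)=(x\ \mathrm{op}\ y)(1+\delta),\qquad |\delta|\le u,\tag{1}$$
and multiplying out the factors $1+\delta$. The result is a simple term of first order in $u$, followed by terms of higher order. These can be hidden in Higham's $\gamma_k:=ku/(1-ku)$ [4] or in an $O(u^2)$, and in practice they are often dropped. For instance, running error analysis [4, Section 3.3] attaches to a computed product $\hat v=\mathrm{fl}(\hat a\hat b)$ the bound
$$E_v=|\hat b|E_a+|\hat a|E_b+u|\hat v|,\tag{2}$$
which omits the term $E_aE_b$. Linearized rules of this kind were studied systematically by Stummel [13]. They are implemented in current software, where they are regarded as estimates and not as certificates [3]. Indeed, one cannot justify them from Equation (1).

However, the roundings in a program are more constrained than Equation (1) suggests, and the higher order terms have been removed from the bounds for several algorithms. This was done for sums by Rump [10], for dot products by Jeannerod and Rump [6], and for triangular factorizations by Rump and Jeannerod [12]. Graillat, Lefèvre and Muller [2] treated integer powers. Rump, Bünger and Jeannerod [11] treated products and Horner's rule for $k$ up to order $u^{-1/2}$, and showed that for products a restriction on $k$ is necessary. Euclidean norms and complex inversion are analyzed in [7] and [5]. Mascarenhas [9] showed that the error in the recursive sum of $n+1$ numbers is at most
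$$\frac{nu}{1+nu}\sum_{i=0}^n|x_i|\tag{3}$$
when $20nu\le1$. Lange and Rump [8] extended (3) to all orders of summation and gave bounds linear in the height of the summation tree.

Each of these results concerns one algorithm. Mascarenhas [9] suggests that $\gamma_k$ can be linearized in many situations, and the purpose of this article is to determine how far this is true for programs in general. Assume that we round to nearest in base $\beta$, without underflow or overflow, and let $K\ge2$ satisfy $8\beta K^4u\le1$. We prove the following.

* For every program in $+,-,\times,/,\sqrt{\ }$, the first order running bound is rigorous if it is below $Ku|\hat v|$ at each nonlinear operation. The length of the program is not restricted, and cancellation is allowed.
* For every such program whose divisors and radicands are free of cancellation, $\gamma_k$ can be replaced by $ku$ if the rounding counters $k$ of all its operations are at most $K$.
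* The analogue of (3) holds for every formula in $+,-,\times$ with $n$ roundings if $16\beta n^3u\le1$.
* In base two, these three statements become false, for all small $u$, if the limits on $K$ and $n$ are multiplied by a large enough constant.

Informally, first order analysis can be trusted until it predicts the loss of a quarter of the digits, and in general no further. In IEEE double precision we may take $K=4870$ and $n=65536$, and in single precision $K=32$ and $n=80$.

The numerical gain over $\gamma_k$ is tiny. What we gain is that the simple bound becomes a theorem, with no need for a new proof for each algorithm. We know of no earlier result of this kind for general programs. For sums, dot products, products and Horner's rule the references above allow larger $k$, and we do not improve their ranges.

We use two ideas from that literature. The first is that the product of two floating point numbers slightly above one is almost exact [2, 11]. The second is that the error in an addition is at most the size of either parcel [6, 8]. Our main new ingredient is an inductive bound on the unused part of the first order term. It survives arbitrary mixtures of operations and the reuse of intermediate results.

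Section 2 contains the definitions and Section 3 the results. Section 3 also has two short examples that mark their limits, one of which contradicts a cumulative bound stated in [9]. Section 4 contains the proofs, which are self-contained.

## 2 Definitions

We work in what [9] calls a perfect system. Our results apply to IEEE arithmetic when there is no underflow or overflow.

**Definition 1 (Floating point system).** For integers $\beta\ge2$ and $\mu\ge1$, let $u:=1/(2\beta^\mu)$ and
$$\mathcal F:=\{0\}\cup\{\pm m\beta^e:\ m,e\in\mathbb Z,\ \beta^\mu\le m<\beta^{\mu+1}\}.$$
We write $\mathrm{fl}(z)$ for an element of $\mathcal F$ nearest to $z$. Ties may be broken arbitrarily, and differently in each operation.

**Definition 2 (Program).** A program is a finite sequence of nodes. Each node is either a datum or one of $a\pm b$, $ab$, $a/b$, $\sqrt a$, where $a$ and $b$ are earlier nodes. A datum is either *exact*, in which case it belongs to $\mathcal F$, or *rounded*, in which case it may be any real number. All nodes which are not data are also called rounded.

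We use the letter $v$ both for a node and for its value in exact arithmetic. The *computed value* is $\hat v:=\mathrm{fl}(z_v)$. Here $z_v:=v$ for a datum, and otherwise $z_v$ is the exact result of the operation applied to the computed operands. We write
$$e_v:=\hat v-v,\qquad \Delta_v:=\hat v-z_v.$$

A correctly rounded function of exact data may be treated as a rounded datum. This applies, for instance, to the difference of two exact data.

**Definition 3 (Nonlinear node).** A node is *nonlinear* if it is a product of two rounded nodes, a quotient with a rounded divisor, or the square root of a rounded node. All other nodes are *linear*.

**Definition 4 (Running bound).** Suppose that all computed divisors are nonzero and all computed radicands are positive. We set $E_v:=0$ for exact data, $E_v:=u|\hat v|$ for rounded data, and
$$E_v:=u|\hat v|+\begin{cases}E_a+E_b& v=a\pm b,\\ |\hat b|E_a+|\hat a|E_b& v=ab,\\ (E_a+|z_v|E_b)/|\hat b|& v=a/b,\\ E_a/(2z_v)& v=\sqrt a.\end{cases}$$

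**Definition 5 (Magnitude).** The magnitude of a node is denoted by the corresponding capital letter. It is $V:=|v|$ for a datum, and $V:=A+B$, $AB$, $A/B$, $\sqrt A$ for $v=a\pm b$, $ab$, $a/b$, $\sqrt a$, respectively. The node $v$ is *free of cancellation* if $V=|v|$.

**Definition 6 (Counter and weight).** The counter $k_v$ is $0$ for exact data and $1$ for rounded data, and
$$k_{a\pm b}:=\max\{k_a,k_b\}+1,\qquad k_{ab}:=k_{a/b}:=k_a+k_b+1,\qquad k_{\sqrt a}:=k_a/2+1.$$
The weight $w_v$ obeys the same rules, except for $v=a\pm b$. In that case $w_v:=1$ if $a$ and $b$ are both exact, and otherwise
$$w_v:=1+\frac{A\max\{w_a,1\}+B\max\{w_b,1\}}{A+B}.$$

The counter is the index of $\gamma_k$ in the usual analysis, and $w_v\le k_v$. If no exact datum is added to a rounded node, then $w_vuV$ is the first order term obtained by propagating Equation (1) forward with absolute values.

**Definition 7 (Admissible).** A real number $K$ is admissible if $K\ge2$ and $8\beta K^4u\le1$.

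## 3 First order bounds

### 3.1 Running bounds

**Theorem 1 (Running bound).** Let $K$ be admissible, and consider a program whose computed divisors are nonzero and whose computed radicands are positive. If $E_v<Ku|\hat v|$ at every nonlinear node, then the program is well defined in exact arithmetic and
$$|\hat v-v|\le E_v\qquad\text{at every node.}$$

The hypothesis involves only computed quantities, so it can be checked during the computation. The rules in Definition 4 are increasing in $E_a$ and $E_b$, and one may therefore evaluate them rounding upward. For code with branches, the theorem applies to the sequence of operations which was actually executed.

### 3.2 A priori bounds

**Theorem 2 (Linearized a priori bound).** Let $K$ be admissible, and consider a program with nonzero data in which $k_v\le K$ for all nodes. Suppose that the divisors are free of cancellation, and that the radicands are positive and free of cancellation. Then all computed values are well defined and
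$$|\hat v-v|\le w_v\,u\,V\le k_v\,u\,V\qquad\text{at every node.}$$

Zero data can be removed beforehand without increasing the counters. Some hypothesis on the divisors is needed, because the computed value of $(1+u)-1$ may be zero.

Theorem 2 reduces many analyses to counting, as long as the counters do not exceed $K$. For exact data it gives relative error at most $2u$ for $\sqrt{x^2+y^2}$, and at most $3u$ for $x/(x^2+y^2)$ and $x/\sqrt{x^2+y^2}$ (compare [5, 7]). It gives $2nu$ for the barycentric weights $1/\prod_{j\ne i}(x_i-x_j)$ of $n+1$ distinct points of $\mathcal F$. For the product of $m$ matrices of order $n$ it gives the componentwise bound $(m-1)nu\,|M_1|\cdots|M_m|$. It also covers the programs with no inaccurate cancellation in the sense of [1], for which $V=|v|$ once differences of data are treated as rounded data.

The weights give bounds in which each term has its own factor, whereas in [6, 8] the factor is the same for all terms.

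**Corollary 1 (Dot products).** Let $K$ be admissible. Suppose that the products $x_iy_i$ are rounded and then added in any order, and that the $i$th product takes part in $h_i\le K-1$ additions. Then the computed dot product equals $\sum_i x_iy_i(1+\theta_i)$ with $|\theta_i|\le(h_i+1)u$.

The next example explains the terms $\max\{w_a,1\}$ in Definition 6. They charge an exact parcel as if it were a real number which had been rounded.

**Example 1 (Exact parcels must be charged).** Let $\beta=2$ and $u\le2^{-8}$, break ties upward, and add from left to right the numbers
$$1,\ u,\ u,\ u,\ 1-4u,\ 2,\ 4,\ 8,\ 16,\ 32,\ 64.$$
The exact partial sums $s_1,\dots,s_{10}$ are $1+u$, $1+2u$, $1+3u$ and $2^j-u$ for $j=1,\dots,7$. The computed ones are $1+2u$, $1+4u$, $1+6u$ and $2^j(1+2u)$. The final error is
$$257u>(257-u)u=u\sum_{k=1}^{10}s_k.$$

Therefore the bound $u\sum_k s_k$ for nonnegative parcels, stated in Equation (7) of [9] and implied by its Lemma 7, does not hold in general. This does not affect the bound (3).

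### 3.3 Norm one bounds

A *polynomial formula* is a program which uses only $+,-,\times$, and in which every node but the last is an operand exactly once. Different data may have the same value.

**Theorem 3 (Norm one bound for formulas).** If a polynomial formula has $n$ rounded nodes and $16\beta n^3u\le1$, then its last node satisfies
$$|\hat v-v|\le\frac{nu}{1+nu}\,V.$$

As observed in [9], the sum $1+u+\dots+u$ attains this bound when ties are broken downward. In the stated range, no polynomial formula with $n$ roundings is worse than this sum.

### 3.4 The limits of linearization

**Theorem 4 (The exponents are optimal).** Let $\beta=2$. There are constants $C,u_0>0$ such that, for $u\le u_0$ and however ties are broken, the following programs exist, all with positive exact data.

(a) For every integer $k\ge u^{-1/4}$, a chain of $k$ products and quotients with $k_v=k$, $V=v$ and
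$$\log(\hat v/v)\ge ku\,(1-Cu^{3/4}).$$
If $k\ge Cu^{-1/4}$ then $\hat v-v>kuV$.

(b) A program with a single nonlinear node $v$, at which $E_v<Cu^{3/4}\hat v$ and $|\hat v-v|>E_v$.

(c) A formula of sums and products with $n\le Cu^{-1/3}$ rounded nodes and $\hat v-v>nuV$.

Part (a) shows that for $k$ much larger than $u^{-1/4}$ the quadratic term in the classical bound $(1+u)^k-1$ really occurs. It also shows that division lowers the threshold $u^{-1/2}$ found in [11] for products.

The choice of operations matters too. Theorem 2 is false if a fused multiply add counts as one rounding.

**Example 2 (Fused Horner's rule).** Let $\beta=2$, $x:=1-u$ and $c:=2u^2(1+2u)$. We evaluate $p=(1+2u)x^4+c\,(x^3+x^2+x+1)$ by Horner's rule with four fused multiply adds. Since $(1+2u)x+c=1+u+4u^3$, each step returns $1+2u$. On the other hand, $p=1-2u+6u^2+O(u^3)$. Thus
$$\hat p-p=4up+2u^2+O(u^3),$$
which exceeds $4up$ for all small $u$.

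## 4 Proofs

### 4.1 More definitions

For $z\ne0$, let $P(z)$ be the largest integer power of $\beta$ which does not exceed $|z|$, and let $P(0):=0$. The *significand* of $z\neq0$ is $|z|/P(z)$. The elements of $\mathcal F$ in $[1,\beta]$ are the multiples of $2u$, and those in $[1/\beta,1]$ are the multiples of $2u/\beta$. It follows that
$$|\Delta_v|\le uP(z_v),\qquad P(z_v)\le\min\{|z_v|,|\hat v|\}.\tag{4}$$
In particular, each of $|z_v|$ and $|\hat v|$ is at most $1+u$ times the other.

The set $\mathcal F$ is invariant under multiplication by $\pm\beta^j$. When analyzing one operation we can therefore *scale* it, that is, multiply its operands and result by compatible factors of this form.

For an admissible $K$ we write $\tau:=K^2u$. Then
$$4u\le\tau\le\frac1{64},\qquad Ku\le\tau,\qquad \tau^2\le\frac{u}{8\beta}.\tag{5}$$

**Definition 8 (Critical node).** A rounded node is *critical* if $|\Delta_v|>(1-2\tau)\,u\,|z_v|$.

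A node which is not critical leaves enough of its first order term unused to pay for the second order terms. We will see that critical nodes can follow each other in very few ways.

### 4.2 More lemmas

**Lemma 1 (Propagation).** Let $A,B>0$, $|a|\le A$, $|b|\le B$, $|a'-a|\le\alpha A$ and $|b'-b|\le\gamma B$.

* If $\rho:=\alpha+\gamma<1$, then $|a'b'-ab|\le AB(\rho+\alpha\gamma)\le AB\,\rho/(1-\rho)$.
* If in addition $|b|=B$, then $|a'/b'-a/b|\le(A/B)\,\rho/(1-\rho)$.
* If $a=A$ and $\rho:=\alpha/2<1/2$, then $|\sqrt{a'}-\sqrt a|\le\sqrt A\,\rho/(1-\rho)$.

*Proof.* For the first claim, expand the product. The second follows from
$$\frac{a'}{b'}-\frac ab=\frac{(a'-a)-(a/b)(b'-b)}{b'}$$
and $|b'|\ge(1-\gamma)B$. The third follows from $\sqrt{a'}+\sqrt a\ge(2-\alpha)\sqrt A$. ∎

**Lemma 2 (Operations near one).** Let $\hat a=1+x\in\mathcal F\cap[1,\beta)$, let $\hat b\in\mathcal F$ be positive, let $z\in[1,\beta)$ and put $\Delta:=\mathrm{fl}(z)-z$.

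(a) If $z=\hat a\hat b$ and $\hat b=1+y\ge1$, then $|\Delta|\le xy$.

(b) If $z=\hat a\hat b$ and $\hat b<1$, then $\Delta\le u-u/\beta+x^2$.

(c) If $z=\hat a/\hat b$ and $\hat b=1+y\ge1$, then $|\Delta|\le y(z-1)$.

(d) If $z=\sqrt{\hat a}$, then $\Delta\le(z-1)^2/2$.

*Proof.* In (a), $z-xy=1+x+y$ is a multiple of $2u$ in $[1,\beta)$, and so it belongs to $\mathcal F$. In (c), the same is true of $z+y(z-1)=1+x-y$.

In (b), write $\hat b=1-y$. Since $z\ge1$, we have $0<y\le x$ and $\hat b>1/\beta$. Hence $\Delta-xy=\mathrm{fl}(z)-(1+x-y)$ is a multiple of $u/\beta$. It is less than $u$, so it is at most $u-u/\beta$.

In (d) we may assume that $z>1$. Then $\Delta-(z-1)^2/2=\mathrm{fl}(z)-1-x/2$ is a multiple of $u$ and is less than $u$, so it is not positive. ∎

**Lemma 3 (Consecutive critical nodes).** Let $K$ be admissible and let $v$ be critical.

(a) If $z_v\in[1,\beta)$, then $|\Delta_v|>u/2$ and $z_v,\hat v\in[1,1+5\tau/2]$.

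(b) If $v$ is a square root, then $\Delta_v<0$.

(c) Suppose that $v$ is a product or quotient with at least one rounded operand, and that all its rounded operands are critical. Then $v$ is linear, so that $v=ab$ or $v=a/b$ with $a$ rounded and $b$ exact. If we scale so that $z_a,z_v\in[1,\beta)$, then $0<b<1$, and in the case of a product $\Delta_v<0$.

*Proof.* (a) We have $(1-2\tau)uz_v<|\Delta_v|\le u$. This gives $|\Delta_v|>u/2$ and $z_v<1/(1-2\tau)\le1+2.1\tau$. Moreover, $1\le\hat v\le z_v+u\le z_v+\tau/4$.

For the other parts we note that, by (5),
$$(5\tau/2)^2<u/2\qquad\text{and}\qquad(5\tau/2)^2+2\tau u\le6.75\,\tau^2<u/\beta.\tag{6}$$

(b) Scale so that $z_v\in[1,\beta)$. By (a), $\hat a=z_v^2\in[1,\beta)$. Lemma 2(d) and (6) give $\Delta_v<u/2$. Since $|\Delta_v|>u/2$, we get $\Delta_v<0$.

(c) *Products.* Let $a$ be a rounded factor, and scale so that $z_a,z_v\in[1,\beta)$. By (a), $\hat a$ and $z_v$ lie in $[1,1+5\tau/2]$, and so $|\hat b-1|\le5\tau/2$. If $\hat b\ge1$, then Lemma 2(a) and (6) give $|\Delta_v|<u/2$, which contradicts (a). Thus $1-5\tau/2\le\hat b<1$. The significand $\beta\hat b$ exceeds $1+5\tau/2$, so $b$ is not critical, and therefore $b$ is exact. Lemma 2(b) and (6) give $\Delta_v<(1-2\tau)u$. Since $v$ is critical, $\Delta_v<0$.

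*Quotients.* If $b$ is rounded, scale so that $z_b,z_v\in[1,\beta)$. Otherwise, scale so that $z_a,z_v\in[1,\beta)$. In both cases $0<\hat b\le1+5\tau/2$. If $\hat b\ge1$, then $\hat a=z_v\hat b\in[1,\beta)$, and Lemma 2(c) and (6) give $|\Delta_v|<u/2$, a contradiction. Thus $\hat b<1$, which is possible only when $b$ is exact. ∎

### 4.3 The upper bounds

In the inductive steps below we write $z$, $\Delta$, $k$ and $w$ for $z_v$, $\Delta_v$, $k_v$ and $w_v$.

**Proof of Theorem 1.** Let $S_v:=E_v-|e_v|$. We prove by induction that the exact value $v$ is well defined, that $S_v\ge0$, and that
$$S_v\ge u\tau|\hat v|\qquad\text{if $v$ is rounded and not critical.}\tag{7}$$
There is nothing to prove for exact data, so let $v$ be rounded. Let $J\ge0$ be the number obtained by replacing $E_a,E_b$ by $S_a,S_b$ in the expression for $E_v-u|\hat v|$, with $J:=0$ for a datum. Put $Q:=0$ if $v$ is linear and $Q:=(K^2-1)u^2|\hat v|$ if it is nonlinear. We claim that
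$$|z-v|\le E_v-u|\hat v|-J+Q.\tag{8}$$

For linear nodes this is the triangle inequality. If $v$ is nonlinear, the hypothesis implies that $\hat v\ne0$, so $z$ and the computed operands are nonzero. Let $\rho:=|e_a/\hat a|+|e_b/\hat b|$ for a product or quotient, and $\rho:=|e_a/\hat a|/2$ for a square root. Then
$$\rho|z|=E_v-u|\hat v|-J<(K-1)u|\hat v|,\qquad \rho<(K-1)(1+u)u\le Ku<1/2.$$
In particular, the exact divisor is nonzero and the exact radicand is positive. We apply Lemma 1 with the computed operands in the place of $a,b$, their absolute values in the place of $A,B$, and the exact operands in the place of $a',b'$. It gives $|z-v|\le\rho|z|+\rho^2|z|/(1-\rho)$. The last term is at most
$$\frac{(K-1)^2(1+u)}{1-Ku}\,u^2|\hat v|\le Q,$$
because $(K^2+2K-1)u\le2$. This proves (8), and it follows that
$$S_v\ge J+\bigl(u|\hat v|-|\Delta|\bigr)-Q.\tag{9}$$
The term in parentheses is nonnegative by (4). There are four cases.

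*$v$ is not critical.* Then $|\Delta|\le(1-2\tau)(1+u)u|\hat v|$, so the term in parentheses is at least $(2\tau-u)u|\hat v|$. Since $Q\le(\tau-u)u|\hat v|$, we obtain (7).

*$v$ is critical and linear.* Then $Q=0$ and $S_v\ge0$.

*$v$ is a critical nonlinear product or quotient.* By Lemma 3(c), some rounded operand is not critical. Equation (7) for this operand gives
$$J\ge u\tau|z|\ge\frac{K^2u^2|\hat v|}{1+u}\ge Q,$$
and $S_v\ge0$.

*$v$ is a critical nonlinear square root.* By Lemma 3(b), $\Delta<0$. If $e_v\ge0$, then $e_v=z-v+\Delta\le|z-v|$, and (8) gives $S_v\ge u|\hat v|-Q\ge0$. If $e_v<0$, the concavity of the square root gives $v-z\le|e_a|/(2z)$. Therefore $|e_v|=v-z+|\Delta|\le E_v$. ∎

**Proof of Theorem 2.** All magnitudes are positive, and $|v|\le V$. Define
$$r_v:=\frac{|e_v|}{V},\qquad s_v:=w_vu-r_v,\qquad t_v:=\max\Bigl\{0,\ \frac{P(z_v)}{V}-1\Bigr\}.$$
The number $t_v$ is positive when earlier errors have pushed $|z_v|$ across a power of $\beta$ which $V$ has not reached. Only then can the rounding error exceed $uV$. We prove by induction that
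$$s_v\ge(K-k_v)\,u\,t_v,\tag{10}$$
$$\hat v/v\ge\exp(-w_vu)\qquad\text{if $v$ is free of cancellation.}\tag{11}$$
Equation (10) gives $s_v\ge0$, which is the theorem. It also gives $r_v\le Ku<1$, so that computed divisors are nonzero and computed radicands are positive. Both equations are trivial for exact data, and from now on $v$ is rounded.

*Step 1: Equation (11).* If $v$ is free of cancellation then so are its operands, and we claim that $z/v\ge\exp(-(w-1)u)$. This is clear when $z=v$. For products and square roots it follows from (11) for the operands. For quotients we also use $0<\hat b/b\le1+w_bu\le\exp(w_bu)$. For sums it follows from $z/v=(A\,\hat a/a+B\,\hat b/b)/V$ and the convexity of the exponential. Finally, $\hat v/z\ge1/(1+u)\ge\exp(-u)$.

*Step 2: the basic inequality.* Let $s_a^+:=s_a$ if $a$ is rounded and $s_a^+:=u$ if $a$ is exact. The slack inherited by $v$ is defined as $I:=0$ if $v$ has no rounded operand, and otherwise as
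$$I:=\frac{As_a^++Bs_b^+}{V}\ \text{ for } a\pm b,\qquad I:=s_a+s_b\ \text{ for } ab \text{ and } a/b,\qquad I:=\frac{s_a}2\ \text{ for }\sqrt a.$$
By induction, $I\ge0$. The triangle inequality for linear nodes, and Lemma 1 with $\rho=(w-1)u-I$ for nonlinear ones, give
$$|z-v|/V\le(w-1)u-I+q.$$
Here $q=0$ if $v$ is linear, and otherwise
$$q=\frac{\rho^2}{1-\rho}\le\frac{(k-1)^2u^2}{1-(k-1)u}\le k(k-1)u^2.$$
Since $k^2u\le1$, we obtain $|z|\le(1+ku)V$ and $t_v\le ku$. With (4), we also obtain
$$s_v\ \ge\ I+u-\frac{|\Delta|}{V}-q\ \ge\ I+u\Bigl(1-\frac{P(z)}V\Bigr)-q\ \ge\ I-ut_v-q.\tag{12}$$
Note that $s_v\ge u\tau$ implies (10), because $t_v\le Ku$.

If $v$ is not critical, then $|\Delta|/V\le(1-2\tau)(1+ku)u$, and (12) gives
$$s_v\ge2u\tau-ku^2-k(k-1)u^2\ge u\tau.\tag{13}$$
If $v$ has no rounded operand, then $z=v$ and $t_v=q=0$, and (12) gives (10). In the remaining steps, $v$ is critical and has a rounded operand.

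*Step 3: sums and differences.* Here $q=0$. By (12) it suffices to show that $I\ge(K-k+1)ut_v$, and we may assume that $t_v>0$. Scale so that $P(z)=1$. Then $V<1$ and $Vt_v=1-V\le Ku$, and we must prove that
$$As_a^++Bs_b^+\ge(K-k+1)\,u\,(1-V).\tag{14}$$
Let $P_a:=P(z_a)$ if $a$ is rounded and $P_a:=0$ if $a$ is exact, and define $P_b$ likewise. We have
$$As_a^+\ge(K-k+1)\,u\,(P_a-A)\qquad\text{and}\qquad As_a^+\ge u\,(A-P_a)-u\tau A.$$
Indeed, both inequalities are trivial if $a$ is exact. If $a$ is rounded, the first follows from (10) and $k_a\le k-1$, and the second from (12) at the node $a$. The same inequalities hold for $b$.

If $P_a+P_b\ge1$, we add the first inequality for $a$ and for $b$ and obtain (14). Otherwise $P_a+P_b\le3/4$, because each term is zero or a power of $\beta$. Adding the second inequality for $a$ and for $b$, and using $1-\tau\le V<1$, we get
$$As_a^++Bs_b^+\ge u\,(V-3/4-\tau)\ge u\,(1/4-2\tau)\ge u\tau.$$
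This implies (14), because its right hand side is at most $K^2u^2=u\tau$.

*Step 4: products and quotients.* Suppose first that some rounded operand is not critical. By (13) for that operand, $I\ge u\tau$. Moreover,
$$q+(K-k+1)ut_v\le k(k-1)u^2+(K-k+1)ku^2=Kku^2\le u\tau,$$
and (10) follows from (12).

Otherwise Lemma 3(c) applies. Then $q=0$, $a$ is rounded, $b$ is exact and $k=k_a+1$. After scaling, $z_a,z\in[1,\beta)$ and $0<b<1$. If $t_v=0$, then (10) follows from (12). Assume then that $V<1$.

For a product, we have $\hat v\ge1>v$ and $\Delta<0$. Hence $0<e_v<z-v\le(w-1)uV$, and $s_v\ge u\ge u\tau$.

For a quotient, we have $A<A/b=V<1$, so that $t_a\ge t_v$. Equation (12) and induction give
$$s_v\ge s_a-ut_v\ge(K-k_a-1)\,ut_v=(K-k)\,ut_v.$$

*Step 5: square roots.* Here $v=V$, and $\Delta<0$ by Lemma 3(b). If $\hat v\le v$, then $P(z)\le\hat v\le V$ and $t_v=0$. In this case (11) gives $r_v\le1-\exp(-wu)\le wu$, which is (10). If $\hat v>v$, then by concavity $e_v<z-v\le vr_a/2\le(w-1)uV$, and $s_v\ge u\ge u\tau$. ∎

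**Proof of Corollary 1.** Discard the products which vanish and treat the others as rounded data. The counters are at most $K$, and by induction the last node has $w_vV=\sum_i(h_i+1)|x_iy_i|$. By Theorem 2, $e_v=\xi uw_vV$ with $|\xi|\le1$. Take $\theta_i:=\xi(h_i+1)u\,\mathrm{sign}(x_iy_i)$. ∎

**Proof of Theorem 3.** Write $\phi_n:=nu/(1+nu)$, and suppose that there is a counterexample. Take one with $n$ minimal. For a node $a$, let $m_a$ be the number of rounded nodes in the subformula which ends at $a$.

*Step 1: every subformula is nearly extremal.* We claim that every rounded node $a$ satisfies
$$|e_a|>m_a u\,(1-3nu)\,A.\tag{15}$$
Suppose instead that $|e_a|\le\rho A$, where $m:=m_a$ and $\rho:=mu(1-3nu)$. Replace the subformula by the exact datum $\hat a$. The last node $v$ keeps its computed value, and it acquires a new exact value $v'$ and a new magnitude $V'$.

Since $a$ is used only once, $v=\kappa a+\kappa'$ and $V=\Gamma A+\Gamma'$. The coefficients do not depend on the subformula, and they satisfy $|\kappa|\le\Gamma$ and $\Gamma'\ge0$. Hence $|v'-v|\le\rho V$ and $V'\le(1+\rho)V$. By minimality $|\hat v-v'|\le\phi_{n-m}V'$, and so
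$$|e_v|\le\bigl(\phi_{n-m}+\rho(1+\phi_{n-m})\bigr)V\le\phi_nV.$$
The last inequality holds because
$$\rho(1+\phi_{n-m})\le mu(1-3nu)(1+nu)\le\frac{mu}{(1+nu)^2}\le\phi_n-\phi_{n-m}.$$
This contradiction proves (15). In particular, rounded nodes have positive magnitude.

*Step 2: every subformula behaves like a sum.* We prove by induction that every rounded node $v$ satisfies
$$|e_v|\le m_v\,u\,P(z_v)\qquad\text{and}\qquad V\ge P(z_v)+|e_v|.\tag{16}$$
At the last node this gives $|e_v|\le\phi_nV$, which is the desired contradiction.

If $v$ has no rounded operand, then $z=v$, and (16) follows from (4) and $|\Delta|\le|z|-P(z)$. Assume then that $m:=m_v\ge2$, and put $\lambda:=4n^2u$. Since $n\ge2$, the hypothesis gives
$$n^3u\le1/32,\qquad\beta n^2u\le1/32,\qquad\lambda\le1/16,\qquad nu\le1/128.$$
If a rounded operand $a$ is scaled so that $z_a\in[1,\beta)$, then (15) and (16) give
$$|e_a|\le m_auA,\qquad A<\frac1{1-3nu},\qquad1\le\hat a\le A+|e_a|\le1+5nu.\tag{17}$$
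It follows that $|z-v|\le\bigl(m-1+n^2u/4\bigr)uV$. Hence $|z|\le(1+nu)V$ and $|\Delta|\le(1+nu)uV$. On the other hand, (15) gives $|(z-v)+\Delta|>(m-3n^2u)uV$. Comparing these bounds, we find that $z-v$ and $\Delta$ have the same sign, and that
$$|\Delta|>(1-\lambda)\,u\,|z|,\qquad|z-v|>(m-1-\lambda)\,uV.\tag{18}$$

*Sums and differences.* If both operands were rounded, we would have $|z-v|\le(m-2)uV$, contrary to (18). So, after scaling and relabeling, $v=a+b$ with $b$ exact and $z_a\in[1,\beta)$. Since $|z-v|\le(m-1)uA$, Equation (18) gives $B<\lambda V$, and so $B<A/15$. By (17), $0.9<z<1.2$. If $z<1$, then $|\Delta|\le u/2$, contrary to (18). Thus $P(z)=1$, and $|\Delta|\le\min\{u,B\}$ because $\hat a\in\mathcal F$. Therefore
$$|e_v|\le|e_a|+u\le mu,\qquad V-|e_v|\ge(A-|e_a|)+(B-|\Delta|)\ge1.$$

*Products.* Let $a$ be a rounded factor, and scale so that $z_a,z\in[1,\beta)$. By (18), $z<1/(1-\lambda)\le1+5n^2u$. If $\hat b\ge1$, then Lemma 2(a) and (17) give $|\Delta|\le25n^3u^2<(1-\lambda)u$, contrary to (18). Thus $1-5nu\le\hat b<1$. The significand of $\hat b$ exceeds $1+5nu$, so $b$ is exact by (17). Lemma 2(b) gives
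$$\Delta\le u-u/\beta+25n^2u^2<(1-\lambda)u,$$
and then $\Delta<0$ by (18). As $z-v$ has the same sign, $\hat v<z<v$. Therefore $V\ge v=\hat v+|e_v|\ge1+|e_v|$, and $|e_v|\le b|e_a|+u\le mu$. This proves (16). ∎

### 4.4 The lower bounds

**Proof of Theorem 4.** We assume that $u$ is small, and the constants in $O(\cdot)$ are absolute. The multiples of $2u$ in $[1,2]$ and the multiples of $u$ in $[1/2,1]$ belong to $\mathcal F$.

Suppose that an operation has $z=1+x'-\Delta$, where $x'\in2u\mathbb Z$, $0<x'<1$ and $0<\Delta<u$. Its computed value is $1+x'$, however ties are broken. We define its *loss* as $u-\log(\hat v/z)$, and note that
$$0\le\text{loss}\le(u-\Delta)+ux'.\tag{19}$$
In a chain of $k$ such products and quotients, each by an exact datum, $\log(\hat v/v)$ equals $ku$ minus the sum of the losses.

*Part (a).* Let $h:=\sqrt u$ and $L:=\lfloor u^{-1/4}\rfloor$, so that $L^2u\le h$. Let $X$ be the least multiple of $2u$ with $X\ge2h+6u$. We build a cycle of operations which takes the computed value $1+X$ back to itself with total loss $O(hu)$.

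1. Multiply by $1-y$, where $y$ is the multiple of $u$ in $[4u/X-2u,\ 4u/X)$ for which $x':=X-y-3u\in2u\mathbb Z$. Then $z=1+x'-\Delta$ with $\Delta=Xy-3u\in[u-2uX,\ u)$. Since $4h-X<4u/X<2h$, we have $3u<x'<15u$. The loss is $O(hu)$.

2. Divide repeatedly by $1-u$. Since
$$\frac{1+x}{1-u}=1+x+u+\frac{u(x+u)}{1-u},$$
each division takes $1+x$ to $1+x+2u$, with loss $O(Lu^2)$ as long as $x<2Lu$. We stop at $1+2Lu$, after $L-O(1)$ divisions with total loss $O(L^2u^2)=O(hu)$.

3. Divide by $1-y$, where $y$ is the least positive multiple of $2u$ for which $\psi(y):=y(y+2Lu)/(1-y)>u$. We have $\psi(h)>u$, and $\psi'=O(h)$ on $[0,2h]$. Hence $y\le h+2u$ and $\psi(y)=u+O(hu)$. Now $z=1+2Lu+y+\psi(y)$. So the result is $1+x_1$, with $x_1:=2Lu+y+2u$ and $\Delta=2u-\psi(y)$, and the loss is $O(hu)$. Moreover,
$$(y+Lu)^2=(1-y)\psi(y)+L^2u^2=u+O(hu),$$
which gives $x_1=h+Lu+O(u)$. For small $u$ it follows that $x_1\ge h$ and $(x_1-h)^2\le2hu$.

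4. Multiply by $1+y$, where $y:=X-x_1-2u$. Then $z=1+X-\Delta$ with $\Delta=2u-x_1y$, and
$$x_1y=u-(x_1-h)^2+x_1(X-2h-2u).$$
Since $4u\le X-2h-2u<6u$, this number lies between $u+2hu$ and $u+O(hu)$. The result is $1+X$, and the loss is $O(hu)$.

Start from the exact datum $1+X$, repeat the cycle, and stop after $k\ge u^{-1/4}$ operations. A cycle has $L+O(1)$ operations, so the total loss is $O(khu/L)=O(ku^{7/4})$. Thus $\Lambda:=\log(\hat v/v)\ge ku(1-C_0u^{3/4})$ for an absolute constant $C_0$. For small $u$ we have $\Lambda\ge ku/2$, and
$$e^\Lambda-1-ku\ge\Lambda+\frac{\Lambda^2}2-ku\ge\frac{k^2u^2}8-C_0ku^{7/4}.\tag{20}$$
This is positive for $k>8C_0u^{-1/4}$, which proves (a).

*Part (b).* Let $b$ be the last node of the chain above after a whole number of cycles, with $k$ operations in all. Then $\hat b=1+X=be^\Lambda$. All nodes of the chain are linear and are rounded upward, so Definition 4 gives $E_b\le ku\hat b$ by induction.

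Let $y$ be the least multiple of $2u$ with $Xy/(1+X)>u$. Then $y=O(h)$ and $Xy/(1+X)=u+O(hu)$. Take the exact datum $a:=1+X+y$, and let $v:=a/b$. We have $z=1+y-Xy/(1+X)$, so that $\hat v=1+y-2u$ and $z-\hat v=u-O(hu)$. Since $v=ze^\Lambda$,
$$v-\hat v=z(e^\Lambda-1)+u-O(hu),\qquad E_v\le zku+u\hat v=zku+u+O(hu).$$
By (20) and $z\ge1$, we get $v-\hat v>E_v$ when $k\ge C_1u^{-1/4}$, for a large enough constant $C_1$. We can choose such a $k$ below $(C_1+2)u^{-1/4}$. Then $E_v<(k+2)u\hat v=O(u^{3/4})\,\hat v$.

*Part (c).* Now let $L:=\lfloor u^{-1/3}/3\rfloor$, so that $12L^3u<1$. A *block* is the formula $b$ which starts from $1$ and adds the exact datum $u(1+2u)$ a total of $L$ times. Each addition increases the computed value by $2u$. Therefore $\hat b=1+2Lu$ and $\log(\hat b/b)=Lu-O(L^2u^2)$.

Let $y_0$ be the least multiple of $2u$ greater than $1/(2L)$, and put $y_j:=y_0+4ju$. We start from the exact datum $1+y_0$. For $0\le j<L$, round $j$ takes the computed value $1+y_j$ to $1+y_{j+1}$ in two products.

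1. Multiply by a new block. We have $u<2Luy_j\le u+8L^2u^2$. So the result is $1+y'$, with $y':=y_j+2Lu+2u$ and $\Delta=2u-2Luy_j\ge u-8L^2u^2$.

2. Multiply by the exact datum $1-2(L-1)u$. Then $z=1+y_{j+1}-\Delta$ with $\Delta=2(L-1)uy'$. Since $1/(2L)<y'\le1/(2L)+6Lu$, we have
$$u-u/L<\Delta<u-u/L+12L^2u^2<u.$$

A round has $L+2$ rounded nodes. By (19), it increases $\log(\hat v/v)$ by
$$(L+2)u-O(L^2u^2+u/L)=(L+2)\,u\,\bigl(1-O(u^{2/3})\bigr).$$
After $m\le L$ rounds we have $n=m(L+2)$ rounded nodes and $\log(\hat v/v)\ge nu(1-C_2u^{2/3})$, for an absolute constant $C_2$. As in (20), this gives $\hat v-v>nuv$ once $n>8C_2u^{-1/3}$. A number $m$ of rounds independent of $u$ suffices for this, and $V=v$ because the data are positive. ∎
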